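# On the Near-Optimality of Label Factor Decompositions for Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label problem splits into small multi-class problems when the conditional distribution of the labels factorizes. Exact factorizations are fragile, so in practice one needs the best approximate factorization. We show that a nearly best one can be found efficiently for every distribution. Given any library of probabilistic classifiers, each handling at most $k$ labels, a polynomial-time algorithm assembles a product model whose Kullback-Leibler divergence from the truth is $O(\log^3 k)$ times the smallest possible. This ratio does not depend on the number of labels or features. It requires neither Composition, faithfulness nor positivity, and the features of each factor can be selected at the same time. The ratio is optimal up to its exponent: achieving $\ln k-O(\ln\ln k)$ is NP-hard, and a fixed power of $\ln k$ remains NP-hard without features and with exact marginals. The algorithm also partitions the ground set of any submodular function into small parts with the same guarantee.

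## 1. Introduction

In multi-label classification (MLC), a feature vector $\mathbf X$ is used to predict a label vector $\mathbf Y\in\{0,1\}^n$. Losses such as the subset $0/1$ loss depend on the joint conditional distribution $p(\mathbf Y\mid\mathbf X)$ (Dembczynski et al., 2012), which has $2^n$ outcomes. When this distribution is a product of small factors, each factor can be learned, equipped with its own features, and maximized separately.

Gasse, Aussem and Elghazel (2015) proved that the decomposition into irreducible label factors is unique, and recovered it from pairwise tests under the Composition property. Gasse and Aussem (2016) removed that assumption, given an exact independence oracle. Both results concern exact independence, and an arbitrarily small perturbation of $p$ can merge all labels into one irreducible factor. Indeed, on the benchmarks of the first paper, the gains over the label powerset method appeared on data that had been duplicated to create exact factors. This leaves a basic question: if factors of at most $k$ labels are affordable, can we find a decomposition that loses nearly as little as the best one?

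We answer this question for the Kullback-Leibler (KL) divergence, which controls the excess risk under every bounded loss.

- For every distribution and every library of base models, we find in polynomial time a decomposition within a factor $O(\log^3k)$ of the optimum, with no factor larger than $k$ (Theorem 3.8).
- Label factors and their feature subsets can be learned jointly with the same ratio. The sample size is logarithmic in the number of features (Theorem 3.10).
- A polylogarithmic ratio is unavoidable (Theorems 4.1 and 4.3). The best efficient ratio is therefore $(\log k)^{\Theta(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

To our knowledge, no ratio independent of $n$ was known for any $k\ge3$, even without features. Chow and Liu (1968) solved the analogous problem for trees exactly. For bounded treewidth, Karger and Srebro (2001) approximate the likelihood gained over the independent model, which gives no multiplicative bound on the divergence. The guarantees of Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) lose factors polynomial in $n$. Queyranne (1998) and Bogdanov and Wang (2020) constrain the number of parts rather than their size. Balance constraints on a general submodular function lead to ratios near $\sqrt n$ for algorithms making polynomially many queries (Svitkina & Fleischer, 2011).

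The closest algorithms concern graphs. Lee (2017) obtained ratio $O(\log k)$ for cutting a graph into pieces of size $k$ by deleting vertices or edges. Gupta et al. (2019) obtained ratio $2$ for edges when $k$ is fixed. Chen et al. (2023) extended metric rounding for ratio cuts to a subclass of submodular cut functions. Mutual information, however, is not given as a sum over edges, and it may be invisible to all pairs of labels.

Our rounding combines the sampling scheme of Kleinberg and Tardos (2002), which Gupta et al. applied to small vertex sets, with the exponentially distributed radii of Bartal (1996). As in Lee's work, it matters that balls contain only $O(k)$ points. The analysis uses a variant of a theorem of Razborov (1992). The new ingredients are a two-stage relaxation that replaces mutual information by local terms, and an analysis that needs only submodularity of these terms.

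Section 2 fixes the setting, Section 3 develops the algorithm, and Section 4 proves the lower bounds.

## 2. Preliminaries

Let $V=\{1,\dots,n\}$ index the labels, and write $\mathbf Y_B$ for the labels in $B\subseteq V$. The feature space and the distribution $p$ are arbitrary. Logarithms are natural and $k\ge2$. Running times count the draw of a real random variable as one step.

### 2.1. Submodularity properties

A function $\varphi$ on the subsets of a finite set $S$ is submodular if $\varphi(A)+\varphi(B)\ge\varphi(A\cup B)+\varphi(A\cap B)$. We always assume $\varphi(\emptyset)=0$. Write $\varphi(A\mid B)=\varphi(A\cup B)-\varphi(B)$. This quantity is non-increasing in $B$ among sets disjoint from $A$. We use two known results.

**Theorem 2.1** (Lovász, 1983). *If $\varphi$ is submodular, $w_i\ge0$ and $u=\sum_iw_i\mathbf 1_{A_i}$, then $\int_0^\infty\varphi(\{u\ge\theta\})\,d\theta\le\sum_iw_i\varphi(A_i)$.*

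**Theorem 2.2** (Feige et al., 2011). *If $\varphi$ is submodular and non-negative and $Z$ is a uniformly random subset of $S$, then $\max\varphi\le4\,\mathbb E\varphi(Z)$.*

The *cut function* of a submodular function $\varphi$ on $S$ is
$$g(U)=\varphi(S\cap U)+\varphi(S\setminus U)-\varphi(S).$$
Here $U$ may contain points outside $S$, which are ignored. A cut function is non-negative, submodular, invariant under complementation, and zero on $\emptyset$ and $S$. It follows that
$$g(A\triangle B)\le g(A\setminus B)+g(B\setminus A)\le g(A)+g(B).\tag{1}$$
The second inequality is submodularity applied to $A$ and the complement of $B$.

Our main example is
$$f(B)=H(\mathbf Y_B\mid\mathbf X)-\sum_{v\in B}H(Y_v\mid Y_1,\dots,Y_{v-1},\mathbf X).$$
This function is submodular, and the chain rule gives $f\ge0$ and $f(V)=0$. The cut function of its restriction to $B$ is
$$g_B(U)=I(\mathbf Y_{B\cap U};\mathbf Y_{B\setminus U}\mid\mathbf X).$$
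A label factor in the sense of Gasse et al. (2015) is a set $U$ with $g_V(U)=0$.

### 2.2. Approximate label factor decomposition

**Definition 2.1.** A *library* $\mathcal L$ is a finite set of entries. An entry $a$ has a non-empty scope $B_a\subseteq V$ of size at most $k$, and a model $q_a(\mathbf y_{B_a}\mid\mathbf x)$ with finite score
$$\ell(a)=-\mathbb E\ln q_a(\mathbf Y_{B_a}\mid\mathbf X).$$
The scopes cover $V$. For each non-empty $C\subseteq B_a$, the marginal of $q_a$ on $C$ is also an entry, denoted $a|C$. A *decomposition* is a set of entries whose scopes partition $V$.

The models may come from any learning method. The error of an entry, $e(a)=\ell(a)-H(\mathbf Y_{B_a}\mid\mathbf X)$, is an expected KL divergence. By data processing,
$$0\le e(a|C)\le e(a).\tag{2}$$
We give $a|\emptyset$ score and error zero.

A *fractional decomposition* is a vector $w\ge0$ on $\mathcal L$ with $\sum_{a:\,v\in B_a}w_a=1$ for every $v\in V$. Its total weight is at most $n$, and decompositions are the $0/1$ case. Define
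$$\Delta_w(U)=\sum_{a:\,B_a\cap U\ne\emptyset}w_af(B_a),\qquad \Delta_w=\Delta_w(V),$$
$$K(w)=\sum_aw_a\ell(a)-H(\mathbf Y\mid\mathbf X)=\Delta_w+\sum_aw_ae(a).\tag{3}$$
For a decomposition $F$ with product model $q_F=\prod_{a\in F}q_a$, we have
$$K(F)=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid\mathbf X)\,\|\,q_F(\cdot\mid\mathbf X)\big).$$
Let $\mathrm{OPT}$ be the minimum of $K(F)$ over decompositions. The algorithm sees only rational estimates $\hat\ell$ with $|\hat\ell(a)-\ell(a)|\le\xi$ for all $a$. In particular, it does not know $H(\mathbf Y\mid\mathbf X)$.

### 2.3. Multi-label loss functions

Fix any loss with values in $[0,1]$, and let $\mathbf h_F(\mathbf x)$ minimize its expectation under $q_F(\cdot\mid\mathbf x)$. Replacing $p$ by $q_F$ changes each conditional expected loss by at most their total variation distance. By the inequalities of Pinsker and Jensen, the risk of $\mathbf h_F$ exceeds the Bayes risk by at most
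$$\sqrt{2K(F)}.\tag{4}$$
For the subset $0/1$ loss, $\mathbf h_F$ takes the mode of each factor.

## 3. Problem analysis

### 3.1. Algebraic structure of approximate label factors

We first show that one good fractional decomposition approximates the mutual information across every cut by a sum of local terms. The sizes of the scopes play no role in this subsection.

**Lemma 3.1.** *For every fractional decomposition $w$ and every $U\subseteq V$,*
$$f(U)\le\sum_aw_af(B_a\cap U)\le f(U)+\Delta_w(U),\tag{5}$$
$$\Big|\sum_aw_ag_{B_a}(U)-g_V(U)\Big|\le\Delta_w.\tag{6}$$

*Proof of Lemma 3.1.* Since $\sum_aw_a\mathbf 1_{B_a\cap U}=\mathbf 1_U$, the left inequality in (5) follows from Theorem 2.1.

For the right inequality, sum $f(B_a\cap U)\le f(B_a)-f(B_a\setminus U\mid U)$ with weights $w_a$ over the scopes meeting $U$. The function $f(\cdot\mid U)$ is submodular on $V\setminus U$ and is at least $-f(U)$. The weighted sum of the indicators of the sets $B_a\setminus U$ is at most $1$. Theorem 2.1 therefore bounds the weighted sum of the terms $f(B_a\setminus U\mid U)$ below by $-f(U)$.

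To obtain (6), add (5) for $U$ and for $V\setminus U$, and subtract $\Delta_w$. □

As a first consequence, the closure property behind the uniqueness theorem of Gasse et al. (2015) is stable, with absolute constants. For a partition $P$ of $V$, write $\Delta_P=\sum_{B\in P}f(B)$. This is zero exactly when all its blocks are label factors.

**Theorem 3.2.** *Let $P$ and $Q$ be partitions of $V$. Every union $U$ of blocks of their common refinement satisfies $g_V(U)\le3\Delta_P+2\Delta_Q$.*

*Proof of Theorem 3.2.* Let $Z$ be a uniformly random union of blocks of $Q$. On each $B\in P$, the set $U$ agrees with some union $A$ of blocks of $Q$. Since $Z\triangle A$ has the law of $Z$, (1) gives $g_B(U)\le2\mathbb Eg_B(Z)$. Subadditivity gives $g_V(Z)\le\Delta_Q$. Applying (6) twice,
$$g_V(U)\le\Delta_P+2\,\mathbb E\sum_{B\in P}g_B(Z)\le\Delta_P+2(\Delta_Q+\Delta_P).\qquad\square$$

The next lemma splits a cut function along given sets. Its last assertion is essentially Razborov's (1992) bound on submodular complexity measures. The *atoms* of $A_1,\dots,A_r$ in $S$ are the classes of points of $S$ that belong to the same sets $A_i$.

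**Lemma 3.3.** *Let $g$ be a cut function on $S$. There are cut functions $h_D$ on the atoms $D$ of $A_1,\dots,A_r$ such that, for all $U$,*
$$\sum_Dh_D(U)\le g(U)\le\sum_Dh_D(U)+2\sum_{i=1}^rg(A_i).$$
*In particular, $g(U)\le2\sum_ig(A_i)$ whenever $U$ is a union of atoms.*

*Proof of Lemma 3.3.* Let $g$ be the cut function of $\varphi$, and first take a single set $A\subseteq S$. Let $h_1$ be the cut function of $\varphi$ on $A$, and $h_2$ that of $\varphi(\cdot\mid A)$ on $S\setminus A$. For $U\subseteq S$, expanding the definitions gives
$$g(U)-h_1(U)-h_2(U)=\sum_{T\in\{U,\,S\setminus U\}}\big[\varphi(T\setminus A\mid T\cap A)-\varphi(T\setminus A\mid A)\big].$$
Each bracket is non-negative. It is also at most
$$\varphi(T\setminus A)-\varphi(T\setminus A\mid A)=\varphi(A)-\varphi(A\mid T\setminus A)\le\varphi(A)-\varphi(A\mid S\setminus A)=g(A).$$
This proves the case $r=1$.

For the inductive step, split every current atom $D$ along $A_i$. The left inequality is preserved. The error in the right inequality grows by at most $2\sum_Dh_D(A_i)\le2g(A_i)$. Finally, every $h_D$ vanishes on a union of atoms. □

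### 3.2. A two-stage relaxation

Minimizing the score over fractional decompositions is a linear program, but this relaxation is too weak.

**Example.** Let $k+1$ labels all equal one fair bit, with no features, and let the library contain all exact marginals on at most $k$ labels. Then $\mathrm{OPT}=\ln2$. Weight $1/k$ on each set of $k$ labels gives $K(w)=(\ln2)/k$.

We use this first program only to choose where dependence will be measured. Let $z$ be a fractional decomposition minimizing $\sum_az_a\hat\ell(a)$. Then
$$K(z)\le\mathrm{OPT}+2n\xi.\tag{7}$$
With $z$ fixed, the second program has three kinds of variables:

1. A fractional decomposition $w$.
2. For each entry $s$ with $z_s>0$, a distribution $\sigma_s$ on the subsets of $B_s$.
3. For each such $s$ and each $u\in V$, a joint distribution of two sets $W,W'$, both with law $\sigma_s$, such that
$$\Pr[W\triangle W'=T]=\sum_{a:\ u\in B_a,\ B_a\cap B_s=T}w_a\qquad\text{for all }T\subseteq B_s.\tag{8}$$

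It minimizes
$$\sum_aw_a\hat\ell(a)+\sum_sz_s\,\mathbb E_{W\sim\sigma_s}\big[\hat\ell(s|W)+\hat\ell(s|(B_s\setminus W))-\hat\ell(s)\big].\tag{9}$$
This is a linear program of size polynomial in $|\mathcal L|$ and $2^k$. For a feasible solution, write $\gamma_s=\mathbb E_{W\sim\sigma_s}g_{B_s}(W)$.

**Lemma 3.4.** *The program is feasible, and every optimal solution satisfies*
$$\Psi:=K(w)+\sum_sz_s\gamma_s\le5\,\mathrm{OPT}+14n\xi.$$

*Proof of Lemma 3.4.* Take for $w$ an optimal decomposition, and let $Z$ be a uniformly random union of its scopes. Let $\sigma_s$ be the law of $Z\cap B_s$. If $B$ is the scope containing $u$, the traces of $Z$ and $Z\triangle B$ on $B_s$ satisfy (8). Since $g_V(Z)\le\mathrm{OPT}$, (6) shows that this solution has $\Psi\le2\,\mathrm{OPT}+K(z)$.

By (2), the bracket in (9) differs from $g_{B_s}(W)$ by at most $e(s)+3\xi$. Thus, at every feasible solution, (9) differs from $\Psi+H(\mathbf Y\mid\mathbf X)$ by at most $K(z)+4n\xi$. An optimal solution therefore has $\Psi\le2\,\mathrm{OPT}+3K(z)+8n\xi$. Now apply (7). □

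From now on, fix an optimal solution and define
$$\delta(u,v)=1-\sum_{a:\,u,v\in B_a}w_a=\tfrac12\sum_aw_a\,|\mathbf 1_{B_a}(u)-\mathbf 1_{B_a}(v)|.$$
This is a pseudometric on $V$. Let $\mathrm{Ball}(u,\rho)=\{v:\delta(u,v)\le\rho\}$.

**Lemma 3.5.** *Let $z_s>0$ and $W\sim\sigma_s$.*

*(i) Every ball of radius $3/4$ has at most $4k$ points.*

*(ii) The set $W$ separates any $u,v\in B_s$ with probability at least $\delta(u,v)/2$.*

*(iii) For every cut function $h$ on a subset of $B_s$ and every $u\in V$,*
$$\int_0^1h(\mathrm{Ball}(u,\rho))\,d\rho\le\sum_{a:\,u\in B_a}w_ah(B_a)\le2\,\mathbb Eh(W).$$

*Proof of Lemma 3.5.* Part (i) follows from $\sum_v(1-\delta(u,v))=\sum_{a:\,u\in B_a}w_a|B_a|\le k$.

In the coupling (8) for $u$, the set $W\triangle W'$ separates $u$ and $v$ with probability $\delta(u,v)$. When it does, so does one of $W$ and $W'$. This gives (ii).

The first inequality in (iii) is Theorem 2.1 applied to $1-\delta(u,\cdot)=\sum_{a:\,u\in B_a}w_a\mathbf 1_{B_a}$. The second follows from (8) and (1). □

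### 3.3. Near-optimal decomposition

Set $\beta=2\ln(24k)$, so that $\beta>7$. Algorithm 1 first attaches each label to a nearby center. It then samples entries according to $w$, and a label accepts an entry only if its center also lies in the scope. This rule keeps a group of close labels from being broken up by the many light entries that contain only fragments of it.

> **Algorithm 1** LF-Round
>
> **Input:** a library $\mathcal L$ with estimated scores $\hat\ell$.
>
> 1. Compute $z$, then solve (8)–(9) to obtain $w$ and $\delta$.
> 2. Draw independent balls until they cover $V$. Each center is uniform in $V$, and each radius has density proportional to $e^{-\beta\rho}$ on $[0,1/2]$. Let $\pi(v)$ be the center of the first ball containing $v$.
> 3. Let each entry $a$ arrive according to an independent Poisson process of rate $w_a$.
> 4. When $a$ arrives, let $C$ be the set of unassigned labels $v$ with $v\in B_a$ and $\pi(v)\in B_a$. If $C\neq\emptyset$, output $a|C$ and mark $C$ as assigned.

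Step 2 uses $O(n\log n)$ balls in expectation. Only the first arrival of each entry needs to be simulated.

We call the fibers of $\pi$ *clusters*. Let $R_t$ be the set of labels unassigned at time $t$, and let $\tau_a$ be the first time at which $R_t\cap B_a=\emptyset$. An unassigned label $v$ is assigned at rate $1-\delta(v,\pi(v))\ge1/2$. Hence, given the balls and the arrivals up to any stopping time $t$,
$$\mathbb E\big[(\tau_a-t)_+\mid\text{past}\big]\le\int_0^\infty\min(1,ke^{-u/2})\,du=2\ln k+2\le\beta.\tag{10}$$
In particular, the output is almost surely a decomposition.

We first analyze the balls on a set of small diameter. Call a ball *relevant* to $D$ if it meets $D$ and is drawn no later than the first ball that contains all of $D$. For this definition we continue the sequence of balls indefinitely.

**Lemma 3.6.** *Let $z_s>0$, let $D\subseteq B_s$ be non-empty with diameter at most $1/\beta$, and let $h$ be a cut function on $D$. Let $L_D$ be the number of balls relevant to $D$, and $b_D$ the sum of $h$ over these balls. Then*
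$$\mathbb EL_D\le14,\qquad \mathbb Eb_D\le28\beta\,\mathbb E_{W\sim\sigma_s}h(W).$$

*Proof of Lemma 3.6.* Let $\nu$ be the counting measure on centers times the measure $\beta e^{-\beta\rho}d\rho$ on $[0,1/2]$. It is proportional to the law of a ball. Fix $v\in D$ and put
$$\Lambda=\sum_{u\in\mathrm{Ball}(v,3/4)}e^{-\beta\delta(u,v)}\ge1.$$

A ball with center $u$ contains $D$ if $\rho\ge\delta(u,v)+1/\beta$. By Lemma 3.5(i),
$$\nu(\text{contains }D)\ge\Lambda/e-4ke^{-\beta/2}=\Lambda/e-1/6\ge\Lambda/5.$$

A ball can meet $D$ only if $\rho\ge\delta(u,v)-1/\beta$, which forces $\delta(u,v)\le3/4$. Thus $\nu(\text{meets }D)\le e\Lambda$. On that range of radii, the density is at most $e\beta e^{-\beta\delta(u,v)}$. Lemma 3.5(iii) then gives
$$\int h\,d\nu\le2e\beta\Lambda\,\mathbb Eh(W).$$

By Wald's identity, $\mathbb EL_D$ and $\mathbb Eb_D$ equal $\nu(\text{meets }D)$ and $\int h\,d\nu$, respectively, divided by $\nu(\text{contains }D)$. Since $5e<14$, the claims follow. □

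The next lemma removes the restriction on the diameter. It is the main step of the analysis.

**Lemma 3.7.** *Let $z_s>0$, and let $G_s(t)$ be the maximum of $g_{B_s}(R_t\cap Z)$ over all unions $Z$ of clusters. Then*
$$\mathbb E\int_0^\infty G_s(t)\,dt\le24\beta^3\gamma_s.$$

*Proof of Lemma 3.7.* Draw $r=\lceil4\beta\ln k\rceil\le2\beta^2$ independent sets $A_i$ from $\sigma_s$. By Lemma 3.5(ii), a pair in $B_s$ at distance more than $1/\beta$ stays unseparated with probability at most $k^{-2}$. So all such pairs are separated with probability greater than $1/2$. By Markov's inequality, $\sum_ig_{B_s}(A_i)\le2r\gamma_s$ with probability at least $1/2$. Fix sets with both properties. They serve only in the analysis and do not depend on the randomness of the algorithm.

Their atoms $D$ have diameter at most $1/\beta$. Let $h_D$ be the cut functions given by Lemma 3.3, and put $\gamma_D=\mathbb E_{W\sim\sigma_s}h_D(W)$. Then
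$$\sum_D\gamma_D\le\gamma_s,\qquad g_{B_s}(U)\le8\beta^2\gamma_s+\sum_Dh_D(U)\quad\text{for all }U.$$

Fix an atom $D$, and define $L_D$ and $b_D$ as in Lemma 3.6 with $h=h_D$. Call an arrival $a$ relevant to $D$ if $B_a$ meets $\pi(D)$. Let $M_D(t)$ be the sum of $h_D(B_a)$ over the relevant arrivals up to time $t$.

For $v\in D$, the relevant balls containing $v$ determine $\pi(v)$. Together with the relevant scopes containing $v$, they determine whether $v\in R_t$. So for any union $Z$ of clusters, $R_t\cap Z\cap D$ is a union of atoms of these balls and scopes. A second application of Lemma 3.3 gives $h_D(R_t\cap Z)\le2b_D+2M_D(t)$. Since $G_s(t)=0$ for $t\ge\tau_s$,
$$\int_0^\infty G_s(t)\,dt\le\tau_s\Big(8\beta^2\gamma_s+2\sum_Db_D\Big)+2\sum_D\int_0^{\tau_s}M_D(t)\,dt.$$

By (10) and Lemma 3.6, the first term has expectation at most $(8\beta^3+56\beta^2)\gamma_s$.

For the second term, condition on the balls. A relevant arrival $a$ at time $t$ contributes $h_D(B_a)(\tau_s-t)_+$ to the integral of $M_D$. By (10), its conditional expectation is at most $\beta h_D(B_a)\mathbf 1\{t\le\tau_s\}$. Since $|\pi(D)|\le L_D$, Lemma 3.5(iii) gives
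$$\sum_{a:\,B_a\cap\pi(D)\neq\emptyset}w_ah_D(B_a)\le2L_D\gamma_D.$$
Integrating against the Poisson rates and using (10) again, the conditional expectation of $\int_0^{\tau_s}M_D$ is at most $2\beta^2L_D\gamma_D$. The second term therefore has expectation at most $56\beta^2\gamma_s$.

Finally, $8\beta^3+112\beta^2\le24\beta^3$. □

**Theorem 3.8.** *For every distribution $p$ and every library $\mathcal L$, Algorithm 1 runs in expected time polynomial in the input size and $2^k$. It returns a decomposition $F$ with*
$$\mathbb EK(F)\le O(\log^3k)\,(\mathrm{OPT}+n\xi),$$
*where the implied constant is absolute. Among $\lceil\log_2(1/\eta)\rceil$ independent runs, the one with the lowest estimated score satisfies a bound of the same form with probability at least $1-\eta$.*

*Proof of Theorem 3.8.* If $a$ arrives when the unassigned set is $R=R_t$, it receives $C_a=B_a\cap R\cap\pi^{-1}(B_a)$. By (2) and (3), this adds at most $f(C_a)+e(a)$ to $K(F)$, and nothing if $B_a\cap R=\emptyset$. By (10), the error terms contribute at most $\beta\sum_aw_ae(a)$ in expectation.

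The remaining cost accrues at rate $\sum_aw_af(C_a)$. Let $Z$ be a uniformly random union of clusters. The set $\pi^{-1}(B_a)$ is a union of clusters, so Theorem 2.2, with the clusters as ground set, gives $f(C_a)\le4\,\mathbb E_Zf(B_a\cap R\cap Z)$.

The set $R\cap Z$ does not depend on $a$. We can therefore pass from $w$ to $z$ by using both sides of (5):
$$\begin{aligned}
\sum_aw_af(C_a)&\le4\Delta_w(R)+4\,\mathbb E_Zf(R\cap Z)\\
&\le4\Delta_w(R)+4\,\mathbb E_Z\sum_sz_sf(B_s\cap R\cap Z)\\
&\le4\Delta_w(R)+4\Delta_z(R)+4\sum_sz_sG_s(t).
\end{aligned}$$
The last line applies $f(B\cap U)\le f(B)+g_B(U)$, which holds because $f\ge0$, to the scopes that meet $R$.

Now integrate over time. By (10), $\mathbb E\int_0^\infty\Delta_w(R_t)\,dt\le\beta\Delta_w$, and likewise for $z$. Together with Lemma 3.7, this yields
$$\mathbb EK(F)\le4\beta K(w)+4\beta K(z)+96\beta^3\sum_sz_s\gamma_s.$$
The bound in expectation follows from (7) and Lemma 3.4.

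Since $K(F)\ge0$, each run is within twice this bound with probability at least $1/2$. Selecting by estimated score costs at most $2n\xi$ more. □

If all library models predict probabilities of at least $e^{-L}$, Hoeffding's inequality supplies the required estimates from $O(L^2\xi^{-2}\ln(|\mathcal L|/\eta))$ validation examples. This holds for any feature space, and no independence test is involved.

### 3.4. Submodular partitioning and feature selection

The proof used no property of entropy other than submodularity.

**Corollary 3.9.** *Let $\varphi$ be any submodular function on $V$, given by its values on sets of size at most $k$. In expected time $n^{O(k)}$, one can find a partition $P$ into parts of size at most $k$ for which the expectation of $\sum_{B\in P}\varphi(B)-\varphi(V)$ is $O(\log^3k)$ times the minimum.*

*Proof of Corollary 3.9.* Use one entry per set, with $\ell=\varphi$, $e=0$ and $\xi=0$. Take $f(B)=\varphi(B)-\sum_{v\in B}\varphi(\{v\}\mid\{1,\dots,v-1\})$. This function is submodular and non-negative with $f(V)=0$, so the proofs above apply unchanged. □

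We next choose the factors and their features together. Suppose that $\mathbf X\in\{0,1\}^d$. A *$(k,m)$-model* is a product $\prod_jq_j(\mathbf y_{B_j}\mid\mathbf x_{M_j})$ in which the sets $B_j$ partition $V$, $|B_j|\le k$ and $|M_j|\le m$. Let $\mathrm{OPT}_{k,m}$ be the least expected KL divergence from $p(\cdot\mid\mathbf X)$ to such a model.

**Theorem 3.10.** *For every $p$, one can find with probability $1-\eta$ a $(k,m)$-model whose expected divergence is at most*
$$O(\log^3k)\,\mathrm{OPT}_{k,m}+\varepsilon.$$
*The algorithm uses $N=\mathrm{poly}(n,2^{k+m},1/\varepsilon)\cdot\ln(2d/\eta)$ examples and expected time $(n+d)^{O(k+m)}\mathrm{poly}(N)$.*

*Proof of Theorem 3.10.* Let $\xi\le1/2$ and $L=\ln(2^k/\xi)$. For each admissible pair $(B,M)$, form the empirical table of $\mathbf Y_B$ given $\mathbf X_M$, taking it uniform on unseen feature values. Mix it with the uniform table, giving the latter weight $\xi$. These tables form a library, and their log-losses lie in $[0,L]$. Use their empirical losses as $\hat\ell$.

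By Hoeffding's inequality and a union bound over events,
$$N=O\big((L/\xi)^2\,(2^{k+m}+(k+m)\ln(n+d)+\ln(1/\eta))\big)$$
examples put every empirical law of $(\mathbf Y_B,\mathbf X_M)$ within $\xi/L$ of the true law in $\ell_1$, with probability $1-\eta/2$. On this event, every table mixed in this way has empirical and true losses within $\xi$ of each other.

Mixing increases the loss by at most $2\xi$, and the empirical table minimizes the empirical loss. Comparing with the mixed true table gives $\ell(B,M)\le H(\mathbf Y_B\mid\mathbf X_M)+6\xi$. Hence $\mathrm{OPT}\le\mathrm{OPT}_{k,m}+6n\xi$. Apply Theorem 3.8 with failure probability $\eta/2$, taking $\xi$ to be a small constant times $\varepsilon/(n\beta^3)$. □

By (4), the resulting classifier has excess subset $0/1$ risk $O\big(\sqrt{\mathrm{OPT}_{k,m}\log^3k+\varepsilon}\big)$. If the irreducible factors have at most $k$ labels and Markov boundaries of size at most $m$, then $\mathrm{OPT}_{k,m}=0$. The Bayes risk is then approached whether or not Composition holds.

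## 4. Hardness of approximation

In this section $k$ is a constant and the library models are exact conditional distributions. The lower bounds are therefore purely computational.

### 4.1. With feature selection

Trevisan (2001) proved that, for an absolute constant $c_0$ and all large $k$, Set Cover with sets of size at most $k$ is NP-hard to approximate within $\ln k-c_0\ln\ln k$.

**Theorem 4.1.** *For all large $k$, it is NP-hard to find a decomposition with $K(F)\le(\ln k-c_0\ln\ln k)\,\mathrm{OPT}$. This holds even if the library consists of all conditionals $p(\mathbf y_B\mid x_j)$ with $|B|\le k$, where each feature $X_j$ takes at most $2^k$ values.*

*Proof of Theorem 4.1.* Take sets $S_j$ of size at most $k$ covering $V$, and let $h$ be the size of a minimum cover. Let $Z_0,\dots,Z_n$ be independent fair bits. Put $Y_v=Z_v\oplus Z_0$ and $X_j=(Z_v)_{v\in S_j}$. Measured in bits, $H(\mathbf Y\mid\mathbf X)=1$ and
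$$H(\mathbf Y_B\mid X_j)=|B\setminus S_j|+\mathbf 1\{B\cap S_j\ne\emptyset\}.$$
A minimum cover gives $\mathrm{OPT}\le h-1$. Conversely, the scope of an entry can be covered by as many sets as its score. Thus any decomposition $F$ yields a cover of size at most $K(F)+1$. A ratio $\alpha\ge1$ would give a cover of size at most $\alpha(h-1)+1\le\alpha h$. □

### 4.2. Without features

Grouping the labels is already hard by itself. We need the reduction of Lund and Yannakakis (1994) with explicit parameters.

**Lemma 4.2.** *For every integer $\alpha\ge2$ there is an integer $2\le r\le\alpha^{O(1)}$ for which the following problem is NP-hard. We are given $h$ and at most $rh$ sets of size at most $2^r$, with each element in at least one and at most $r$ sets. Decide whether some cover has size at most $h$, or every cover has size greater than $\alpha h$.*

*Proof of Lemma 4.2.* A Label Cover instance is a bipartite graph with a map $\psi_e:\Sigma\to\Sigma$ on each edge $e=(u,u')$. A labeling satisfies $e$ if $\psi_e$ maps the label of $u$ to that of $u'$. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $1/(8\alpha^2)$ fraction of the edges. This holds for regular graphs whose degree and alphabet size are at most $\alpha^C$, for an absolute integer $C$ (Arora et al., 1998; Raz, 1998).

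Let $h$ be the number of vertices and $r=2\alpha^C$. Create an element $(e,\omega)$ for every edge $e=(u,u')$ and every $\omega\subseteq\Sigma$. Put it in the set $(u,i)$ if $\psi_e(i)\in\omega$, and in the set $(u',j)$ if $j\notin\omega$. The stated size bounds hold, and a satisfying labeling gives a cover of size $h$.

A cover of size at most $\alpha h$ assigns a list of labels to each vertex. The two lists of each edge contain a satisfying pair, since otherwise the element with $\omega$ equal to the list of $u'$ is uncovered. On at least half of the edges, the two lists have total length at most $4\alpha$. Choosing labels at random from the lists then satisfies a fraction at least $1/(8\alpha^2)$ in expectation. □

**Theorem 4.3.** *There is $c>0$ such that, for infinitely many $k$, it is NP-hard to find a decomposition with $K(F)\le(\ln k)^c\,\mathrm{OPT}$. This holds with no features, when the library consists of all exact marginals on at most $k$ binary labels.*

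*Proof of Theorem 4.3.* Start from Lemma 4.2 and set
$$\theta=\frac1{10\cdot4^r},\qquad J=\theta^{-r},\qquad N=r^2J^3,\qquad k=2^rN^{r-1}.$$
Then $\ln k=O(r^3)\le\alpha^{O(1)}$.

*Construction.* Make $N$ copies of every set. Create one label for every element and every tuple $(i_1,\dots,i_r)\in\{1,\dots,N\}^r$. The *pattern* of this label contains copy $i_j$ of the $j$-th set containing the element, for each $j$ for which that set exists. A copy lies in the patterns of at most $k$ labels. Two distinct copies lie together in those of at most $k/N$ labels.

With probability $1-\lambda$, all labels are $0$. Otherwise, each copy is activated independently with probability $\theta$, and a label is $1$ exactly when its whole pattern is active. Let $\phi(B)$ be the probability, in this second case, that some label of $B$ is $1$. For non-empty $B$ we have $\phi(B)\ge1/J$.

Put $\kappa=\lambda\ln(1/\lambda)$, and choose a rational constant $\lambda$ with $\ln(1/\lambda)\ge\max(\ln J+1+k,\ 2r/\theta)$. Conditioning on whether $\mathbf Y_B=\mathbf 0$ gives, for $1\le|B|\le k$,
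$$\kappa\phi(B)\le H(\mathbf Y_B)\le\lambda\phi(B)\big(\ln(1/\lambda)+\ln J+1+k\big)\le2\kappa\phi(B).$$
There are at most $rhN$ copies and $\theta N\ge4$, so $H(\mathbf Y)\le2\kappa+\lambda rhN\le\kappa\theta Nh$. For a partition $P$ into blocks of size at most $k$, let $\Phi=\sum_{B\in P}\phi(B)$. Then
$$\kappa(\Phi-\theta Nh)\le K(P)\le2\kappa\Phi.\tag{11}$$

*From a cover to a partition.* Given a cover of size at most $h$, assign each label to a copy in its pattern that comes from a set of the cover. This gives at most $Nh$ blocks, each of size at most $k$ and with $\phi\le\theta$. Hence $\mathrm{OPT}\le2\kappa\theta Nh$.

*From a partition to a cover.* We show that every $P$ yields a cover of size at most $9\Phi/(\theta N)$. Call a block $B$ *light* if $\phi(B)<1/8$. The other blocks contain at most $8\Phi k$ labels in total.

Call a copy *heavy* for $B$ if, given that it is active, some pattern of $B$ containing it is fully active with probability at least $1/2$. If $B$ has at least $t$ heavy copies and $t\le1/(2\theta)$, Bonferroni's inequality gives
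$$\phi(B)\ge t\theta/2-t^2\theta^2/2\ge t\theta/4.$$
As $1/(2\theta)$ is an integer, a light block has fewer than $1/(2\theta)$ heavy copies, and hence at most $4\phi(B)/\theta$. Let $\mathcal H$ be the set of copies that are heavy for some light block. Then $|\mathcal H|\le4\Phi/\theta$.

Among any $J$ disjoint sets of at most $r$ copies, one is fully active with probability at least $1-1/e$. So a maximal disjoint family of patterns in a light block has fewer than $J$ members. Its union has at most $rJ$ copies and meets every pattern of the block.

Take a copy in this union that is not heavy for the block, and delete it from the patterns containing it. The resulting sets are non-empty, and by the same argument they are all met by at most $rJ$ copies. Hence a light block has at most $(rJ)^2k/N=k/J$ labels whose patterns avoid $\mathcal H$. There are at most $J\Phi$ blocks. In total, at most $9\Phi k$ labels have patterns avoiding $\mathcal H$.

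Select every set with at least half of its copies in $\mathcal H$. At most $8\Phi/(\theta N)$ sets are selected. Each uncovered element has at least $(N/2)^r$ labels whose patterns avoid $\mathcal H$. The number of uncovered elements is thus at most
$$9\Phi k\,(2/N)^r=9\cdot4^r\,\Phi/N\le\Phi/(\theta N).$$
Adding one set for each of them gives the claimed cover.

*The gap.* If a cover of size $h$ exists, (11) shows that an algorithm with ratio $\alpha'$ returns a partition with $\Phi\le(2\alpha'+1)\theta Nh$. If every cover is larger than $\alpha h$, every partition has $\Phi>(\alpha/9)\theta Nh$. Each marginal involves at most $kr$ copies, so the library and $\Phi$ can be computed in polynomial time. Ratio $(\alpha/9-1)/2$ is therefore NP-hard, and this is at least $(\ln k)^c$ for large $\alpha$. □

## 5. Discussion & Conclusion

Label factor decomposition does not require exact independence. For every distribution, a nearly best decomposition with factors of size at most $k$ can be assembled from the validation scores of small models. The price of efficiency is polylogarithmic in $k$, whatever the number of labels and features.

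The guarantee has limits. It is multiplicative for the divergence, and it bounds the subset $0/1$ risk only through (4). The difficulty comes from requiring a factorization: a classifier chain built from the conditionals of library models can match $\mathrm{OPT}$, but it does not split the task into independent problems. Building a complete library takes $n^{O(k)}$ models. A general shortcut would solve the sparse noisy parity problem, since labels tied by a noisy parity must be placed in one factor. Our constants are large, and we have not evaluated the algorithm empirically.

The main remaining question is the exact exponent of $\log k$, which lies between $1$ and $3$.
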